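# Local Stationarity as a Bound in Wasserstein Distance: Characterization and Representation of Functional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locally stationary functional time series (LSFTS) are defined in two ways. One postulates stationary approximations coupled to the data and adds a mixing condition. The other postulates that the data are a slowly varying function of i.i.d. innovations. We characterize both structures by bounds in Wasserstein distance on the law of the observations. A series is the diagonal of a Lipschitz family of jointly stationary processes exactly when it is close to its own shift. If it is also close to a concatenation of independent blocks, then it is exactly a time-varying Bernoulli shift. Regularity of order $\alpha$ in $L_\rho$ can always be preserved in this representation if and only if $\alpha\rho<1$. For Lipschitz regularity we determine the best possible modulus for every $\rho$. For $\beta$-mixing LSFTS we also obtain the optimal rate of memory decay, and the optimal rate of approximation by one filter that does not depend on the sample size.

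## 1 Introduction

Sequences of curves, such as daily temperature profiles, seldom keep the same distribution over a long record. Local stationarity (Dahlhaus, 1997; van Delft and Eichler, 2018) makes inference possible by letting the distribution drift on the scale of the sample size $T$. For nonlinear series, this idea has been formalized in two ways.

The first goes back to Dahlhaus and Subba Rao (2006) and Vogt (2012). For each rescaled time $u$, it asks for a stationary process $X_t(u)$ that is close to the observation $X_{t,T}$ when $t/T$ is close to $u$. Dependence is usually controlled by mixing. Kurisu (2022) uses this framework for functional regression. Tinio, Alaya and Bouzebda (2024, 2025) use it to estimate conditional distributions in Wasserstein distance.

The second writes $X_{t,T}$ as a filter $G(t/T,\cdot)$ applied to i.i.d. innovations, with $G$ regular in its first argument (Zhou and Wu, 2009; Dahlhaus, Richter and Wu, 2019). The filter may also depend on $T$ (Mies and Steland, 2023). Dependence is controlled by resampling innovations, as in Wu (2005) and Hörmann and Kokoszka (2010).

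Both definitions refer to unobserved objects, which are usually obtained from a recursion that generates the data (Bardet, Doukhan and Wintenberger, 2020). Birr et al. (2017) and Truquet (2019) work with finite-dimensional distributions instead, but still compare them with a given stationary family. Two questions remain. Which laws admit these structures? Does a mixing locally stationary series have a regular innovation representation?

For stationary finite-valued sequences, the functions of i.i.d. noise are described by Ornstein's theory (Ornstein, 1974). Shields (1979) identified them as the almost block independent processes. These results concern one stationary law and give no regularity in a parameter. Lisini (2007) represents a regular curve of laws by a random regular curve, but his construction gives no control of serial dependence. To our knowledge, no earlier result obtains both properties from assumptions on the law alone. We show that they can conflict, and determine when they do.

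**Contributions.** Theorem 1 constructs stationary approximations from a single Wasserstein bound, without any dependence condition. Theorem 2, our main result, constructs an exact innovation representation from two Wasserstein bounds, which are also necessary. For a Lipschitz series, the best $L_\rho$ bound between filters at rescaled distance $\delta$ is

- $\delta$, if $\rho<1$;
- $\delta\,\ell(\delta)$ for every $\ell$ tending to infinity at zero, but not $\delta$, if $\rho=1$;
- $\delta^{1/\rho}$, if $\rho>1$.

Vogt's definition only asks for some $\rho>0$, so the first case is always available. Theorem 3 uses it to produce one Lipschitz filter under the local stationarity and mixing assumptions of Tinio et al. (2025). Theorem 4 gives the matching lower bounds.

**Layout.** Section 2 recalls the definitions. Section 3 states the results, and Section 4 gives the examples behind them. Section 5 concludes. The proofs are in the appendices.

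**Notation.** The curves lie in a complete separable metric space $(\mathscr H,\mathsf D)$ with base point $o$. For a separable semi-metric space, identify points at distance zero and complete. We fix $\rho>0$ and write $\|V\|_\rho=(\mathbb E|V|^\rho)^{1/\rho}$ and $r=\rho\wedge1$, so that $\|\cdot\|_\rho^r$ is subadditive. The shift is $(\theta x)_t=x_{t+1}$, and $\eta=(\eta_t)_{t\in\mathbb Z}$ is i.i.d. uniform on $[0,1]$. Constants implied by $\lesssim$ depend only on the quantities fixed in the assumptions.

## 2 Background on local stationarity and Wasserstein distance

### 2.1 Locally stationary time series

**Definition 1.** An array $(X_{t,T})_{1\le t\le T}$ is *locally stationary* if there are strictly stationary laws $P_u$, $u\in[0,1]$, and constants $\rho>0$ and $L$ with the following property. For all $u$ and $T$, the row $X_{\cdot,T}$ can be coupled with a process $X_\cdot(u)$ of law $P_u$ so that
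$$\|\mathsf D(X_{t,T},X_t(u))\|_\rho\le L\big(|t/T-u|+1/T\big),\qquad 1\le t\le T.\tag{1}$$

This is the definition of Vogt (2012), Kurisu (2022) and Tinio et al. (2025), read row by row. It remains true when $\rho$ is lowered.

### 2.2 Wasserstein distance

For laws $P,Q$ on $\mathscr H^I$, where $I\subset\mathbb Z$ is an interval, let
$$\mathcal W_\rho(P,Q)=\inf_{V\sim P,\ V'\sim Q}\ \sup_{t\in I}\|\mathsf D(V_t,V'_t)\|_\rho .$$
We use the same notation for processes. This is a coordinatewise version of the distance of Gray, Neuhoff and Shields (1975). For a single coordinate it is the usual $W_\rho$.

Couplings form a weakly compact set and the costs are lower semicontinuous. Hence the infimum is attained, and $\mathcal W_\rho$ is the supremum of its values on finite windows. By gluing couplings, $\mathcal W_\rho^r$ satisfies the triangle inequality.

Given $0<p\le1$, mark each integer independently with probability $p$. Consecutive marks $a<a'$ delimit a block $[a,a')$. On each block, use an independent copy of $X$ restricted to that block. We call the result $X^{[p]}$, the process *cut at rate* $p$. Cutting does not increase $\mathcal W_\rho$, since one can couple block by block.

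### 2.3 Time-varying Bernoulli shifts

Let $\eta^{(n)}$ be $\eta$ with the coordinates outside $[-n,n]$ independently resampled.

**Definition 2.** An array is a *time-varying Bernoulli shift with modulus $\omega$ and memory $\nu$* if there are measurable maps $G_{t,T}:[0,1]^{\mathbb Z}\to\mathscr H$ such that $(G_{t,T}(\theta^t\eta))_t$ has the law of $X_{\cdot,T}$ and
$$\|\mathsf D(G_{i,T}(\eta),G_{j,T}(\eta))\|_\rho\le\omega(|i-j|/T)\quad\text{for }0<|i-j|\le T,$$
$$\|\mathsf D(G_{i,T}(\eta),G_{i,T}(\eta^{(n)}))\|_\rho\le\nu(n)\quad\text{for }n\ge1.$$
Here $\omega$ and $\nu$ do not depend on $T$, and $\nu(n)\to0$. The shift is *causal* if the filters use only $(\eta_t)_{t\le0}$.

### 2.4 Mixing condition

With $\beta(\mathcal A,\mathcal B)$ the usual coefficient of absolute regularity, let
$$\beta(m)=\sup_{t,T}\beta\big(\sigma(X_{j,T}:j\le t),\sigma(X_{j,T}:j\ge t+m)\big).$$
The array is *1-dependent* if $\beta(2)=0$.

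## 3 Characterizations in Wasserstein distance

### 3.1 Assumptions

Unless stated otherwise, rows are indexed by $t\in\mathbb Z$. We fix $0<\alpha\le1$.

**Assumption 1 (Moments).** $\|\mathsf D(X_{t,T},o)\|_\rho\le M$ for all $t,T$.

**Assumption 2 (Shifting).** $\mathcal W_\rho(X_{\cdot,T},\theta^hX_{\cdot,T})\le L(h/T)^\alpha$ for $1\le h\le T$.

**Assumption 3 (Cutting).** $\tau(p):=\sup_T\mathcal W_\rho(X_{\cdot,T},X^{[p]}_{\cdot,T})\to0$ as $p\to0$.

**Assumption 4 (Mixing).** For some $q\in(\rho,\infty]$, we have $\sup_{t,T}\|\mathsf D(X_{t,T},o)\|_q<\infty$ and $\sum_m\beta(m)^{1-\rho/q}<\infty$.

These conditions involve only the law of the observations. Assumption 3 is a nonstationary form of Shields' almost block independence. It is implied by mixing.

**Proposition 1.** *For finite or infinite rows, Assumption 4 implies $\tau(p)\lesssim p^{1/\rho}$. If its summability condition is replaced by $\beta(m)\to0$, Assumption 3 still holds.*

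### 3.2 Existence of stationary approximations

**Theorem 1.** *Let $\rho\ge1$, let $X=(X_t)_{t\in I}$ be any process on an interval of $\mathbb Z$, and put $I'=\{t:t,t+1\in I\}$. For every $\delta\ge0$, the following are equivalent.*

*(a) $\mathcal W_\rho\big((X_t)_{t\in I'},(X_{t+1})_{t\in I'}\big)\le\delta$.*

*(b) There is a field $(Y_t(i))_{t\in\mathbb Z,\,i\in I}$, jointly strictly stationary in $t$, such that $(Y_t(t))_{t\in I}$ has the law of $X$ and*
$$\|\mathsf D(Y_t(i),Y_t(j))\|_\rho\le\delta|i-j|.$$

Take $I=\{1,\dots,T\}$ and $\delta=L/T$. Then $X_t(u)=Y_t(\lceil uT\rceil\vee1)$ satisfies (1) with the same $L$, although its law may depend on $T$.

Conversely, suppose (1) holds with a jointly stationary family. Then $(X_t((t+h)/T))_t$ is within $L(h+1)/T$ of the row, and its law is within $L/T$ of the shifted row. The shifting bound therefore holds with $\alpha=1$, up to a constant.

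### 3.3 Representation by innovations

For $0<\delta\le1$, set
$$\omega_*(\delta)=\begin{cases}\delta^\alpha,&\alpha\rho<1,\\ \delta^\alpha\log(e/\delta),&\alpha\rho=1,\\ \delta^{1/\rho},&\alpha\rho>1.\end{cases}$$

**Theorem 2.** *Suppose Assumption 1 holds.*

*(i) Under Assumptions 2 and 3, the array is a time-varying Bernoulli shift with modulus $\lesssim\omega_*$. If $\alpha\rho<1$ and $\tau(p)\lesssim p^{1/\rho}$, its memory satisfies $\nu(n)\lesssim n^{-1/\rho}$.*

*(ii) Every time-varying Bernoulli shift with modulus $L\delta^\alpha$ satisfies Assumptions 2 and 3. For $\alpha\rho<1$, these two assumptions thus characterize the shifts with modulus $\lesssim\delta^\alpha$.*

*(iii) Let $\alpha=\rho=1$, and let $\ell\ge1$ satisfy $\ell(\delta)\to\infty$ as $\delta\to0$. Under Assumptions 2 and 3, there is a representation with modulus $\lesssim\delta\,\ell(\delta)$.*

The representation is exact. It needs no density, Markov property, contraction or bound on the dimension of $\mathscr H$. Its filters are two-sided. If an arbitrarily small error is allowed, they can be made causal and Lipschitz for every $\rho\ge1$.

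**Corollary 1.** *Let $\rho\ge1$ and $\alpha=1$, and suppose Assumption 1 holds. Then Assumptions 2 and 3 hold if and only if, for every $\epsilon>0$, there is a causal time-varying Bernoulli shift $\widetilde X$ with modulus $L\delta$ and geometrically decaying memory such that $\sup_T\mathcal W_\rho(X_{\cdot,T},\widetilde X_{\cdot,T})\le\epsilon$.*

We now return to the finite rows of Definition 1, without assuming joint stationarity.

**Theorem 3.** *Let $(X_{t,T})_{1\le t\le T}$ satisfy Definition 1 with $\rho<1$, and Assumption 4. There is a measurable filter $G$, independent of $T$, such that $(G(u,\theta^t\eta))_t$ has law $P_u$ for every $u\in[0,1]$, and*
$$\|\mathsf D(G(u,\eta),G(v,\eta))\|_\rho\lesssim|u-v|,\qquad \|\mathsf D(G(u,\eta),G(u,\eta^{(n)}))\|_\rho\lesssim n^{-1/\rho},$$
$$\mathcal W_\rho\big(X_{\cdot,T},(G(t/T,\theta^t\eta))_{1\le t\le T}\big)\lesssim T^{-1/(1+\rho)}.\tag{2}$$

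Assumptions 1 and 6 of Tinio et al. (2025) imply these hypotheses, after lowering $\rho$ and replacing $\mathsf D$ by $\mathsf D\wedge1$. So the stationary approximations of their covariates can always be generated by one i.i.d. sequence through one Lipschitz filter.

### 3.4 Optimality

**Theorem 4.** *In each case there is a bounded, 1-dependent array in $L^2([0,1])$ with the stated properties.*

*(i) For $\rho>1$: it satisfies Definition 1 and Assumption 2 with $\alpha=1$, but has no representation with modulus $o(\delta^{1/\rho})$.*

*(ii) For $\alpha\rho=1$: it satisfies Assumption 2, but has no representation with modulus $O(\delta^\alpha)$.*

*(iii) For any $\rho$: its rows are stationary, but every representation has $\nu(n)\ge(16n+12)^{-1/\rho}$.*

*(iv) For $\rho<1$: it satisfies Definition 1, but its $\mathcal W_\rho$-distance to any time-varying Bernoulli shift with modulus $O(\delta)$ is at least $c_\rho T^{-1/(1+\rho)}$ for large $T$, with $c_\rho>0$.*

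Thus the threshold $\alpha\rho=1$ is exact, and no faster mixing rate improves the memory bound or (2).

## 4 Examples

The first example illustrates the assumptions. The others are used for Theorem 4.

**Example 1. Contracting functional Markov chains.** Let $\rho\ge1$ and let Assumption 1 hold. Suppose each row is Markov, with transition laws satisfying
$$W_\rho(\pi_i(\cdot|x),\pi_j(\cdot|x'))\le c\,\mathsf D(x,x')+L_0|i-j|/T,\qquad c<1.$$
Chains of this kind were studied by Truquet (2019). Coupling the row and its shift step by step from the remote past gives Assumption 2 with $\alpha=1$ and $L=L_0/(1-c)$. Restarting independently at each mark $a$ and coupling in the same way costs at most $2Mc^{t-a}$ at time $t$, so $\tau(p)\lesssim p^{1/\rho}$. Theorems 1 and 2 apply without mixing or a Lipschitz recursion.

**Example 2. A hidden period.** Let $\zeta$ and $(R_t)$ be independent fair signs. In a two-dimensional subspace, put
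$$X_t(u)=\Big(R_tR_{t+1},\ (u-\tfrac12)_+R_t+(\tfrac12-u)_+\zeta(-1)^tR_t\Big),\qquad X_{t,T}=X_t\big((t/T\vee0)\wedge1\big).$$
This family is jointly stationary and pathwise 1-Lipschitz in $u$, so Definition 1 and Assumption 2 hold.

Let $S_t=\zeta(-1)^tR_t$ for $t\le T/2$ and $S_t=R_t$ otherwise. Then $\zeta$ and the $S_t$ are independent. Each $X_{t,T}$ is a function of $(S_t,S_{t+1})$, except that $X_{\lfloor T/2\rfloor,T}$ also uses $\zeta$. Hence the array is 1-dependent.

**Example 3. Shared constraints.** Let $(\zeta_t)$ be independent discrete variables, and let $f$ take values in $\mathbb Z/N\mathbb Z$. Given $(\zeta_t)$, draw shares $(\Gamma^{a,b}_t)_{a\le t\le b}$, independently for each pair $a<b\le a+T$, uniformly subject to
$$\sum_{t=a}^b\Gamma_t^{a,b}=f(\zeta_a,\zeta_b)\pmod N.\tag{3}$$
The symbol $X_{t,T}$ consists of $\zeta_t$ and all shares at $t$, listed by their offsets $(t-a,b-t)$. Encode the symbols by orthogonal curves of norm $1/\sqrt2$, so that $\mathsf D(x,y)=\mathbf 1_{x\ne y}$.

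If one site is deleted, the remaining shares of every pair covering it are uniform and independent of everything else. Every other pair involves only one side of that site. Hence the array is 1-dependent. We use two instances.

- (a) $\zeta_t=(\lambda_t,\xi_t)$, where $\lambda_t$ is uniform on $\{t,\dots,t+T-1\}$ and $\xi_t$ is an independent fair bit. Here $N=2T$ and $f=\lambda_a\xi_b$.
- (b) The $\zeta_t$ are fair bits, $N=2$ and $f=\zeta_a\zeta_b$. This is the correlation of Popescu and Rohrlich (1994), spread over an interval.

For earlier 1-dependent processes that are not finite-range functions of i.i.d. noise, see Burton, Goulet and Meester (1993).

**Example 4. Parity blocks.** Let $n=4\vee\lceil T^{\rho/(1+\rho)}\rceil$. On the blocks $(jn,(j+1)n]$, take independent sign vectors, each uniform subject to having product $1$. This array is 1-dependent, because any $n-1$ signs of a block are independent.

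## 5 Conclusion

Two Wasserstein bounds, one for shifting and one for cutting, give an exact innovation representation of a functional time series. Below the threshold $\alpha\rho=1$ they characterize such representations. At and above it, 1-dependent series can force a loss of regularity.

We do not claim exact causal representations. Theorem 4(iii) shows that, for $\rho\ge1$, mixing does not yield uniformly summable memory, so limit theorems that need it do not transfer automatically. We have not determined the best modulus when $\alpha\rho=1$ and $\alpha<1$. It also remains open whether a fixed family $(P_u)$ always has a Lipschitz filter at $\rho=1$, since the alphabet of Example 3(a) depends on $T$.

## Appendix A. Proofs of the main results

The positive results on exact representation rest on the following proposition, proved in Appendix B. Either $\kappa=2^{-K}$ for an integer $K\ge0$ and $\mathbb U=\kappa\mathbb Z$, or $\kappa=0$ and $\mathbb U=\mathbb R$.

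**Proposition 2.** *Let $(P_u)_{u\in\mathbb U}$ be laws on $\mathscr H^{\mathbb Z}$ that obey the moment bound of Assumption 1 and satisfy*
$$\theta P_u=P_{u+\kappa},\qquad\mathcal W_\rho(P_u,P_v)\le L|u-v|^\alpha\quad\text{for }|u-v|\le1.$$
*Let $(p_k)_{k\ge0}$ be a summable sequence in $(0,1]$ with $p_0=1$. In each case below there is a measurable $G$ such that $(G(u+\kappa t,\theta^t\eta))_t$ has law $P_u$ for all $u$, and*
$$\|\mathsf D(G(u,\eta),G(u,\eta^{(n)}))\|_\rho^r\lesssim\sum_{k\ge0}b_k\,e^{-np_{k+1}r/\rho}.\tag{4}$$

*(a) Suppose $\mathcal W_\rho(P_u,P_u^{[p_k]})\le L2^{-k\alpha}$ for all $u,k$. Then $b_k=\omega_*(2^{-k})^r$, and $\|\mathsf D(G(u,\eta),G(v,\eta))\|_\rho\lesssim\omega_*(|u-v|)$ for $0<|u-v|\le1$.*

*(b) Suppose $\alpha=\rho=1$, $\kappa>0$ and $\mathcal W_1(P_u,P_u^{[p_k]})\le L\delta_{k+1}$ for all $u,k$, where $1=\delta_0>\delta_1>\cdots$ are powers of $2$. Then $b_k=(k+1)\delta_k$, and $\|\mathsf D(G(u,\eta),G(v,\eta))\|_1\lesssim(k+1)|u-v|$ for $\delta_{k+1}<|u-v|\le\delta_k$.*

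*The constants depend only on $\alpha,\rho,L,M$.*

### A.1 Proof of Theorem 1

Assume (a). Take an optimal coupling, and draw any missing end coordinates from their conditional laws. This gives two copies $\xi,\xi'$ of $X$ with $\|\mathsf D(\xi_{i+1},\xi'_i)\|_\rho\le\delta$ for $i\in I'$.

The two marginals are equal. So there is a stationary Markov chain $(\xi^n)_{n\in\mathbb Z}$ on $\mathscr H^I$ with $(\xi^n,\xi^{n+1})$ distributed as $(\xi,\xi')$. Set
$$Y_t(i)=\xi_i^{\,t-i}.$$
This field is jointly stationary, and its diagonal is $\xi^0$. With $n=t-i-1$, the pair $(Y_t(i+1),Y_t(i))$ equals $(\xi^n_{i+1},\xi^{n+1}_i)$. Minkowski's inequality gives (b).

Assume (b). By stationarity, $(Y_t(t+1))_{t\in I'}$ has the law of $(X_{t+1})_{t\in I'}$. Coupling it with $(Y_t(t))_{t\in I'}$ gives (a). ∎

### A.2 Proof of Theorem 2

*(i)* Choose $K$ with $T/2<2^K\le T$, and let $P_{\kappa h}$ be the law of $\theta^hX_{\cdot,T}$. Enlarge $L$ so that $\tau(1)\le L/2$. By Assumption 3, there is a summable sequence $(p_k)$, independent of $T$, with $p_0=1$ and $\tau(p_k)\le L2^{-k\alpha}$.

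Apply Proposition 2(a) and put $G_{t,T}=G(\kappa t,\cdot)$. Since $1/T\le\kappa<2/T$, the modulus is $\lesssim\omega_*$. Lags between $2^K$ and $T$ are covered by the moment bound. The right side of (4) tends to zero by dominated convergence.

If $\alpha\rho<1$ and $\tau(p)\lesssim p^{1/\rho}$, enlarge $L$ again and take $p_k=2^{-k\alpha\rho}$. Then (4) is at most a constant times
$$\sum_k2^{-k\alpha r}\exp(-cn2^{-k\alpha\rho})\lesssim n^{-r/\rho}.$$

*(ii)* The process $(G_{t+h,T}(\theta^t\eta))_t$ has the law of $\theta^hX_{\cdot,T}$, which gives Assumption 2.

Next draw marks at rate $p$, independently of $\eta$. For each block $B$, let $\eta^B$ agree with $\eta$ on $B$ and be freshly drawn elsewhere. Setting $X_t^*=G_{t,T}(\theta^t\eta^B)$ for $t\in B$ produces $X^{[p]}_{\cdot,T}$.

With probability at least $1-2np$, the block of $t$ contains $[t-n,t+n]$. In that case, compare both $\eta$ and $\eta^B$ with a third sequence that agrees with them on $[t-n,t+n]$ and is independent elsewhere. Otherwise, use the moment bound. This yields
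$$\tau(p)^\rho\le2^{\rho/r}\big(\nu(n)^\rho+2npM^\rho\big).$$
Let $p\to0$ and then $n\to\infty$.

*(iii)* Take $\delta_1=1/2$. For $k\ge2$, take $\delta_k$ so small that $\ell\ge k$ on $(0,\delta_k]$. Choose summable $p_k$ with $p_0=1$ and $\tau(p_k)\le L\delta_{k+1}$. Then argue as in (i), using Proposition 2(b). ∎

### A.3 Proof of Corollary 1

Suppose Assumptions 2 and 3 hold, and let $Y$ be the field of Theorem 1 with $\delta=L/T$. Let $\eta_a$ encode a mark of probability $p$ and an independent copy $Y^a$ of this field. Define $G_{i,T}(\eta)=Y^a_{-a}(i)$, where $a$ is the last mark at or before $0$.

This filter is causal, has modulus $L\delta$, and has memory at most $2M(1-p)^{n/\rho}$. On the block starting at $a$ it produces $(Y^a_{t-a}(t))_t$, a copy of the row. So it generates $X^{[p]}_{\cdot,T}$, and it suffices to take $\tau(p)\le\epsilon$.

Conversely, Theorem 2(ii) applies to each $\widetilde X$. Hence $\mathcal W_\rho(X_{\cdot,T},\theta^hX_{\cdot,T})\le Lh/T+2\epsilon$ and $\limsup_{p\to0}\tau(p)\le2\epsilon$. Let $\epsilon\to0$. ∎

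### A.4 Proof of Theorem 3

Fix $n$, and consider windows of $n$ observations whose rescaled position tends to $u$. By (1), their laws converge in $\mathcal W_\rho$ to $P_u$ restricted to $n$ coordinates. They are also asymptotically within $L|u-v|$ of the restriction of $P_v$. Use the triangle inequality and Proposition 1, and then let $n\to\infty$. This gives
$$\mathcal W_\rho(P_u,P_v)\le L|u-v|,\qquad\mathcal W_\rho(P_u,P_u^{[p]})\lesssim p^{1/\rho}.$$
The moment bound also passes to the limit.

Put $P_u=P_0$ for $u<0$ and $P_u=P_1$ for $u>1$. Proposition 2(a), with $\kappa=0$, $\alpha=1$ and $p_k=2^{-k\rho}$, gives every assertion except (2).

For (2), use the fields $Z_k$ of Appendix B.2. The $k$-cuts are independent marks of some rate $q_k$, with $p_k\le q_k\lesssim p_k$. Let $a(t)$ be the last $k$-cut at or before $t$, and put $Y_t=Z_k(a(t)/T,t)$. By Jensen's inequality, $\mathbb E(t-a(t)+1)^\rho\le p_k^{-\rho}$. Apply (9) and (10), using the moment bound when $t-a(t)>T$. We get
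$$\mathbb E\,\mathsf D\big(Y_t,G(t/T,\theta^t\eta)\big)^\rho\lesssim(Tp_k)^{-\rho}+p_k.$$

Given the cuts, the blocks of $Y$ are independent, and the block starting at $a$ has law $P_{a/T}$. By (1), it can be coupled with the same block of the row at cost at most $L^\rho((t-a+1)/T)^\rho$ at site $t\in[1,T]$. Thus
$$\mathcal W_\rho(Y,X^{[q_k]}_{\cdot,T})^\rho\lesssim(Tp_k)^{-\rho}.$$
Finally, $\tau(q_k)^\rho\lesssim p_k$. Choosing $p_k$ of order $T^{-\rho/(1+\rho)}$ proves (2). ∎

### A.5 Proof of Theorem 4

We write $G_i=G_{i,T}$. Freezing the resampled innovations at a suitable value gives, by Fubini's theorem, the following property.

**(Loc)** The variable $G_i(\theta^t\eta)$ is within $\nu(n)$, in $L_\rho$, of a function of $\eta_{t-n},\dots,\eta_{t+n}$ with values in the same alphabet.

**Proof of (i).** Suppose Example 2 has a representation with modulus $\omega(\delta)=o(\delta^{1/\rho})$. The first coordinates of $G_i(\eta)$ and $G_{i+1}(\eta)$ are signs, so they differ with probability $o(1/T)$. Take $i=\lfloor T/4\rfloor$ and $i'=\lfloor3T/4\rfloor$. For fixed $j$, the first coordinates of $G_{i+j}(\theta^j\eta)$ and $G_{i'+j}(\theta^j\eta)$ then agree with probability $1-o(1)$.

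Let $\sigma_j$ and $\sigma'_j$ be the signs of their second coordinates, whose absolute values tend to $1/4$. The law of the array forces the first coordinates to equal $-\sigma_j\sigma_{j+1}$ and $\sigma'_j\sigma'_{j+1}$, respectively. Hence $V_j=\sigma_j\sigma'_j$ satisfies
$$\mathbb P(V_{j+1}=-V_j)\to1.$$

Shift invariance of $\eta$ and $\omega(1/T)\to0$ give $\mathbb EV_1-\mathbb EV_0\to0$. Therefore $\mathbb EV_0\to0$, and $\operatorname{Cov}(V_0,V_{2n+2})\to1$ for every fixed $n$. But (Loc) and Markov's inequality bound this covariance by $C\nu(n)^\rho$. This is a contradiction for large $n$.

**Proof of (ii).** Consider Example 3(a). Whenever $\lambda_a=a$, replace it by $a+T$, and add $T\xi_b$ to $\Gamma_a^{a,b}$ for every $b$. The result has the law of $\theta X_{\cdot,T}$, and each symbol changes with probability $1/T$. Iterating gives Assumption 2 with $\alpha=1/\rho$.

Suppose a representation has $\mathbb P(G_i(\eta)\ne G_{i+1}(\eta))\le\Lambda/T$ for all $i,T$. We show that a bounded block of sites would then predict an arbitrarily remote fair bit.

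Let $T$ run through powers of $2$, and put $Z_t(h)=G_{t+h}(\theta^t\eta)$ for $0\le h\le T$. For fixed $h$, this process has the law of $\theta^hX_{\cdot,T}$. Its components $\lambda_t(h)$, $\xi_t(h)$ and $\Gamma^{a,b}_t(h)$ satisfy (3).

Divide $[0,T]$ into the family $\mathcal J_k$ of $2^k$ equal closed intervals $J=[J^-,J^+]$. Say that $t$ *moves in* $J$ if $Z_t(\cdot)$ is not constant on $J$. This has probability at most $\Lambda2^{-k}$. Let
$$E_{a,J}=\{\lambda_a(J^-)<a+J^+\}.$$
For fixed $J$, these events are independent in $a$ and have probability $2^{-k}$. On $E_{a,J}$ we have $0<\lambda_a(J^+)-\lambda_a(J^-)<2T$.

*Step 1. Limiting counts.* Take $a$ uniform on $\{1,\dots,T\}$, independent of $\eta$. Along a subsequence of $T$, all of the following limits exist:
$$\pi_k(j)=\lim_T\sum_{J\in\mathcal J_k}\mathbb P(E_{a,J},\ a+j\text{ moves in }J),$$
$$N_k(n)=\lim_T\mathbb E\,\#\{J\in\mathcal J_k:\text{some site of }[a,a+n]\text{ moves in }J\}.$$
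The sequence $N_k(n)$ is nondecreasing in $k$ and bounded by $\Lambda(n+1)$.

Replacing $a$ by $a-j$ does not change $\pi_k(j)$. Hence
$$\sum_{j=1}^m\pi_k(j)=\lim_T\sum_{J\in\mathcal J_k}\mathbb E\big[S_J\mathbf 1\{a\text{ moves in }J\}\big],$$
where $S_J=\sum_{j=1}^m\mathbf 1_{E_{a-j,J}}$ is binomial with parameters $m$ and $2^{-k}$. Use first $S_J\le1+S_J(S_J-1)$, and then $S_J\le\mathbb ES_J+|S_J-\mathbb ES_J|$. These give
$$\sum_{j=1}^m\pi_k(j)\le\Lambda+m^22^{-k},\qquad\sum_{j=1}^m\pi_k(j)\le m\Lambda2^{-k}+2^k\sqrt m.\tag{5}$$

*Step 2. Choice of scales.* Along a subsequence of $k$, let $\pi_k(j)\to\pi(j)$ for every $j$. By (5), $\sum_j\pi(j)\le\Lambda$. Make the following choices in order.

1. Choose $n$ with $\sum_{j>n}\pi(j)<1/10$.
2. Choose $l$ with $\Lambda2^{-l}<1/10$ and $\sup_kN_k(n)-N_l(n)<1/20$.
3. Choose $m>n+2$ with $\pi_l(m)<1/10$ and $2^l(2n+5)\nu(m')^\rho<1/10$, where $m'=\lfloor(m-n-1)/2\rfloor$. This is possible because (5) gives $\liminf_j\pi_l(j)\le\Lambda2^{-l}$.
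4. Choose $k>l$ with $\sum_{n<j\le m}\pi_k(j)<1/10$.

*Step 3. Prediction of a remote bit.* Put $b=a+m$. For $J\in\mathcal J_k$, let $I\in\mathcal J_l$ be the interval containing it. Call $J$ *good* if $E_{a,J}$ occurs and the following hold:

- the sites of $[a,a+n]$ move in no other member of $\mathcal J_k$ inside $I$;
- no site of $(a+n,b]$ moves in $J$;
- $b$ does not move in $I$.

The expected number of $J$ for which $E_{a,J}$ occurs is $1$, and $a$ moves in each of them. As $T\to\infty$, the first condition removes at most $2(N_k(n)-N_l(n))$ of them on average, since $x\le2(x-1)$ for $x\ge2$. The second removes at most $\sum_{n<j\le m}\pi_k(j)$. After the first condition, each $I$ contains at most one remaining $J$, and $E_{a,I}$ occurs whenever it contains one. So the third condition removes at most $\pi_l(m)$. For large $T$, the expected number of good intervals exceeds $7/10$.

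Let $g_I$ be the indicator that $\sum_{t=a}^{a+n}\Gamma_t^{a,b}(h)$ takes different values at $h=I^-$ and $h=I^+$. If $J$ is good, (3) shows that the difference equals $(\lambda_a(J^+)-\lambda_a(J^-))\,\xi_b(I^-)$ modulo $2T$. Hence $g_I=\xi_b(I^-)$, and
$$\sum_{I\in\mathcal J_l}\mathbb P\big(E_{a,I},\ g_I=\xi_b(I^-)\big)>7/10.\tag{6}$$

*Step 4. Contradiction.* Condition on $a$. Apply (Loc), with radius $m'$, to $Z_t(I^\pm)$ for $a\le t\le a+n$, and to $Z_b(I^-)$. The approximation of $Z_b(I^-)$ is independent of the other $2n+2$ approximations. Each errs with probability at most $\nu(m')^\rho$, and $\xi_b(I^-)$ is fair. So each term in (6) is at most
$$\tfrac12\mathbb P(E_{a,I})+(2n+5)\nu(m')^\rho.$$
The sum is then below $6/10$, contradicting (6).

**Proof of (iii).** Use Example 3(b) with $T\ge4n+1$, and let $\epsilon=\nu(n)^\rho$. We may assume $\epsilon<1/2$. Replace the symbols at $0,\dots,4n+1$ by their approximations from (Loc). Let $x$ and $y$ be the resulting bits at the two ends. Let $A$ and $B$ be the sums of the shares of the pair $(0,4n+1)$ over $[0,2n]$ and $[2n+1,4n+1]$.

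Condition on $\eta_{n+1},\dots,\eta_{3n}$. Then $(A,x)$ and $(B,y)$ are independent, and each value of $x$ or $y$ has probability at least $1/2-\epsilon$. We now use the argument of Clauser et al. (1969). Draw $A_i$ from the law of $A$ given $x=i$, and $B_j$ from the law of $B$ given $y=j$, all independently. The four equations $A_i+B_j=ij$ are inconsistent modulo $2$, so their failure probabilities sum to at least $1$. Hence
$$\mathbb P(A+B\ne xy)\ge(1/2-\epsilon)^2\ge1/4-\epsilon.$$
By (3), this probability is at most $(4n+2)\epsilon$. Thus $\epsilon\ge1/(16n+12)$.

**Proof of (iv).** Consider Example 4 and fix $u$. Each block has at least $n/4$ sites at distance at least $n/4$ from $uT$. Choose one of them uniformly and resample it. The result is an i.i.d. sequence of fair signs.

Sites closer than $n/4$ to $uT$ are unchanged. At every other site, the $L_\rho$ error is at most $2(2/n)^{1/\rho}\lesssim n/T\lesssim|t/T-u|$. So Definition 1 holds.

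The product over $[1,n]$ equals $1$ for the row, and is a fair sign for its shift. Hence $\mathcal W_\rho(X_{\cdot,T},\theta X_{\cdot,T})^\rho\ge1/(2n)$ on this window. A shift $Y$ with modulus $C\delta$ has $\mathcal W_\rho(Y,\theta Y)\le C/T$. By the triangle inequality,
$$2\,\mathcal W_\rho(X_{\cdot,T},Y)^\rho\ge\frac1{2n}-\Big(\frac CT\Big)^\rho.$$
The last term is $o(1/n)$, which proves the claim. ∎

## Appendix B. Proofs of Propositions 1 and 2

### B.1 Proof of Proposition 1

We use the maximal coupling theorem (Goldstein, 1979; Berbee, 1979; see Rio, 2017, Chapter 5). It states that, for Polish-valued $W$ and $V=(V_j)_{j\ge1}$, one can construct from $W$, $V$ and an independent uniform variable a copy $V^*$ of $V$, independent of $W$, such that for all $m$,
$$\mathbb P(V_j\ne V_j^*\text{ for some }j\ge m)=\beta\big(\sigma(W),\sigma(V_j:j\ge m)\big).$$

It suffices to treat a finite window. Given the marks, apply the theorem to each block, with $W$ the preceding observations and a fresh uniform variable. Each new block is independent of the earlier observations and uniform variables, and hence of the earlier new blocks.

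If $a$ is the last mark at or before $t$, then $X_{t,T}$ changes with probability at most $\beta(t-a+1)$. Hölder's inequality and averaging over the marks give
$$\tau(p)^\rho\lesssim\sum_{m\ge1}p(1-p)^{m-1}\beta(m)^{1-\rho/q}.$$
Both assertions follow. ∎

### B.2 Proof of Proposition 2

We merge independent blocks at increasing scales, an idea used for stationary processes by Shields (1979) and Spinka (2020). Between two merges we round the parameter to a random grid, in the spirit of Bartal (1996). A common grid would create long memory, so each block receives its own.

We may choose couplings measurably in their marginals. Indeed, the triples consisting of two laws and a coupling with prescribed cost bounds form a closed set with compact sections. Such a set has a Borel selector (Kechris, 1995, Theorem 18.18). We prove (a) first.

*Step 1. Blocks.* Split each $\eta_a$ into independent variables $c_{k,a},U_{k,a},V_{k,a}$, $k\ge0$. Here $c_{k,a}$ is Bernoulli$(p_k)$, $U_{k,a}$ is uniform on $[0,1]$, and $V_{k,a}$ is uniform on $\mathbb U\cap[0,2^{-k})$.

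Call $a$ a *$k$-cut* if $c_{j,a}=1$ for some $j\ge k$. The $k$-cuts delimit the *$k$-blocks*, which are finite and nested. The $0$-blocks are singletons. With $\mathcal C_k=\sigma(c_{j,a}:j\ge k,\ a\in\mathbb Z)$, set
$$d_k(Y,Y')=\operatorname{ess\,sup}\ \mathbb E[\mathsf D(Y,Y')^\rho\mid\mathcal C_k]^{r/\rho}.$$
Each $d_k$ satisfies the triangle inequality, and $\|\mathsf D(Y,Y')\|_\rho^r\le d_{k+1}(Y,Y')\le d_k(Y,Y')$.

*Step 2. Construction.* We build fields $Z_k(u,t)$ with two properties on every $k$-block $B=[a,a+n)$.

- **(P1)** The vector $Z_k(u,B)$ is a measurable function of $u+\kappa a$ and of the variables $c_{j,t},V_{j,t}$ $(j<k)$ and $U_{j,t}$ $(j\le k)$, listed over $t\in B$. The function depends only on $k$ and $n$.
- **(P2)** Given $\mathcal C_k$, this vector has the law of $P_u$ restricted to $B$.

By (P1), distinct blocks are independent given $\mathcal C_k$. Conditional laws at a site depend on $\mathcal C_k$ only through its block, which has countably many possible values.

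Start by sampling $Z_0(u,t)$ from the time-zero marginal of $P_{u+\kappa t}$, using $U_{0,t}$.

Suppose $Z_k$ is given, and let $t$ lie in the $k$-block starting at $a$. Let $w_k(u,t)$ be the largest point not exceeding $u$ of the grid $V_{k,a}-\kappa a+2^{-k}\mathbb Z$. Put
$$\widetilde Z_k(u,t)=Z_k(w_k(u,t),t).$$
Given $\mathcal C_k$ and $Z_k$, the offsets $u-w_k$ are independent across blocks and uniform on $\mathbb U\cap[0,2^{-k})$. If $2^{-k}\le\kappa$, no rounding takes place.

Now let $B=[a,a+n)$ be a $(k+1)$-block, and condition on $\mathcal C_{k+1}$. The law of $\widetilde Z_k(u,B)$ is obtained by cutting $B$ at rate $p_k$ and sampling each piece independently from some $P_w$ with $|w-u|<2^{-k}$. Coupling piece by piece puts it within $L2^{-k\alpha}$ of $P_u^{[p_k]}$ on $B$. Its $\mathcal W_\rho^r$-distance to $P_u$ on $B$ is therefore at most
$$e_k=2(L2^{-k\alpha})^r.$$

Both laws depend only on $k$, $n$ and $u+\kappa a$. Select a coupling with this cost, measurably in these quantities. Using $U_{k+1,a}$, draw $Z_{k+1}(u,B)$ from its conditional law given $\widetilde Z_k(u,B)$. Then (P1) and (P2) persist, and
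$$d_{k+1}(Z_{k+1}(u,t),\widetilde Z_k(u,t))\le e_k.\tag{7}$$

*Step 3. Regularity.* Let
$$A_k=\sup\{d_k(Z_k(u,t),Z_k(v,t)):t\in\mathbb Z,\ |u-v|\le2^{-k}\}.$$
Then $A_0\le2M^r$. Since the grid is independent of $Z_k$ given $\mathcal C_k$, we also have $d_k(\widetilde Z_k(u,t),Z_k(u,t))\le A_k$.

If $|u-v|\le2^{-k-1}$, the two rounded parameters differ with conditional probability at most $1/2$. When they differ, they are exactly $2^{-k}$ apart. Hence $d_k(\widetilde Z_k(u,t),\widetilde Z_k(v,t))\le2^{-r/\rho}A_k$, and (7) gives
$$A_{k+1}\le2^{-r/\rho}A_k+2e_k.\tag{8}$$
Iterating,
$$A_k\lesssim2^{-kr/\rho}\sum_{j=0}^k2^{jr(1/\rho-\alpha)}\lesssim\omega_*(2^{-k})^r=b_k.$$
In the case $\alpha\rho=1$ we used $r=1$. It follows that
$$d_{k+1}(Z_{k+1}(u,t),Z_k(u,t))\le A_k+e_k\lesssim b_k.\tag{9}$$
Since $\sum_{i\ge j}b_i\lesssim b_j$, we also obtain
$$d_k(Z_k(u,t),Z_k(v,t))\lesssim b_j\qquad\text{for }j\le k,\ |u-v|\le2^{-j}.\tag{10}$$

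*Step 4. The limit.* By (9) and completeness, $Z_k(u,t)$ converges almost surely and in $L_\rho$. Let $G(u,\eta)$ be the limit at $t=0$, or $o$ if it does not exist. By (P1), the limit at $t$ is $G(u+\kappa t,\theta^t\eta)$.

A fixed window contains no $k$-cut with probability tending to one, because $\sum_kp_k<\infty$. So (P2) shows that the limit process has law $P_u$. Letting $k\to\infty$ in (10) gives the modulus.

*Step 5. Memory.* Let $F_k\in\mathcal C_k$ be the event that $[-n,0]$ or $[1,n]$ contains no $k$-cut. These events increase with $k$, $F_0$ is empty, and $\mathbb P(F_k)\le2e^{-np_k}$.

Use primes for quantities computed from $\eta^{(n)}$, and fix the argument $(u,0)$. Then $F'_k=F_k$, and $Z_k=Z'_k$ outside $F_k$ by (P1). Telescoping from the last $k$ for which $F_k$ fails,
$$\mathsf D(G,G')\le\sum_{k\ge0}\mathbf 1_{F_{k+1}}\big\{\mathsf D(Z_{k+1},Z_k)+\mathsf D(Z'_{k+1},Z'_k)\big\}.$$
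The bound (9) is conditional on $\mathcal C_{k+1}$. So the $k$th term has $\|\cdot\|_\rho^r\lesssim b_k\,\mathbb P(F_{k+1})^{r/\rho}$. This proves (4) and part (a).

*Step 6. Part (b).* Use the mesh $\delta_k$ in place of $2^{-k}$, also in the definition of $A_k$, and modify the rounding as follows.

On a $k$-block $B$, start a Markov chain at each grid point $w$ from the state $Z_k(w,B)$. Run it through the parameters $w+\kappa,w+2\kappa,\dots$, using optimal couplings of the consecutive laws on $B$. Its randomness is stored with $V_{k,a}$ and indexed by $w+\kappa a$. Let $\widetilde Z_k(u,B)$ be the state at $u$ of the chain started from the last grid point not exceeding $u$. If $\delta_k<\kappa$, put $\widetilde Z_k=Z_k$; in that case $A_k=0$.

Each block of $\widetilde Z_k(u,\cdot)$ now has exactly the law $P_u$. So (7) holds with $e_k=L\delta_{k+1}$. Moreover, $d_k(\widetilde Z_k(u,t),Z_k(u,t))\le A_k+L\delta_k$.

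Let $\delta_k\ge\kappa$. A step from $u$ to $u+\kappa$ costs at most $L\kappa$ unless $u+\kappa$ is a grid point. This happens with probability $\kappa/\delta_k$, and the cost is then at most $L\delta_k+A_k$. Thus $\widetilde Z_k$ is Lipschitz in $u$ for $d_k$, with constant $2L+A_k/\delta_k$. In place of (8), we get for all $k$
$$A_{k+1}/\delta_{k+1}\le A_k/\delta_k+4L.$$
Therefore (9) holds with $b_k=(k+1)\delta_k$. Convergence, the law of the limit and (4) follow as in Steps 4 and 5.

Finally, let $\delta_{k+1}<|u-v|\le\delta_k$, so that $\delta_k\ge\kappa$. Comparing $G$ with $\widetilde Z_k$ at both parameters gives
$$\|\mathsf D(G(u,\eta),G(v,\eta))\|_1\lesssim(k+1)|u-v|+\delta_{k+1}+\sum_{j>k}b_j\lesssim(k+1)|u-v|.\qquad∎$$
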